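\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{The Cost of Certifying Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Fourier features approximate the Gaussian kernel in dimension $d$ to uniform error $\epsilon$ with about $d/\epsilon^2$ samples. The guarantee holds only with high probability, and the lack of a way to check a given draw is a main argument for deterministic quadrature. We determine how many features are needed before a small semidefinite program can do the check. With $d^{\alpha}$ features, where $s<\alpha<s+1$ for an integer $s\ge1$, the best error that a polynomial-size program can certify is exactly the worst error of a nonnegative quadrature rule of degree $2s$. This is a positive constant, although the true error tends to zero. Certifying any smaller constant requires size $\exp(d^{\Omega(1)})$. The lower bound is unconditional and covers every semidefinite program whose data are linear in the rule. It rests on a general approximation theorem: after a little noise, every bounded positive semidefinite $r\times r$ matrix function on a finite product space is within $r^{-C}$ of a sum of squares of degree $O(\log^2 r)$.
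\end{abstract}

\section{Introduction}

A standard way to train a kernel machine on a large dataset is to replace the kernel by an inner product of explicit features. \citet{rahimi} obtain such features by drawing $D$ frequencies from the spectrum of the kernel. On a bounded region of $\R^d$, the resulting approximation has uniform error $\tilde O(\sqrt{d/D})$ with high probability.

\citet{dao} singled out a weakness of this method: a user who holds one particular draw has no evident way to tell whether it is accurate. They proposed quadrature rules that integrate all polynomials up to some degree exactly. These rules come with a proof of accuracy. However, a rule of degree $2s$ has at least $\binom{d+s}{s}$ points~\cite{stroud}, and $s$ grows as the target error falls or the region widens.

This leaves a basic question. Is the weakness real, or has the right test just not been found? An efficient test would give random features the guarantee of quadrature at no cost in size, since one could redraw until the test passed. The error is the maximum of a nonconvex function of $d$ variables, and the strongest general tool for bounding such maxima is semidefinite programming.

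We show that for this tool the weakness is real, and we measure it exactly. What can be certified about $d^{\alpha}$ random features is the guarantee of a polynomially-exact rule of degree $2\lfloor\alpha\rfloor$, and nothing more. Our results are as follows.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item In Section~\ref{sec:upper}, we give an eigenvalue test that certifies the degree-$2s$ guarantee from $O(d^s\log d)$ random features. A test of size $d^{O(\ell)}$ needs a factor $\ell^{s-1}$ fewer.
\item In Section~\ref{sec:lower}, we prove our main result. With $d^{s-\delta}$ features, any semidefinite program that improves on the degree-$(2s-2)$ guarantee has size $\exp(d^{\Omega(1)})$. Certifying a vanishing error from polynomially many features requires size $\exp(d^{1/2-o(1)})$.
\item In Section~\ref{sec:sos}, we give the approximation theorem behind the lower bound. It makes no reference to kernels.
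\end{itemize}

\section{Related Work}

The uniform error of random Fourier features is well understood~\cite{rahimi,sriperumbudur}. Work continues on fast random features~\cite{mahabadi} and on deterministic rules~\cite{kuperberg,dillon,cloninger}. These papers bound the error of a construction and do not consider checking a draw. For regions whose diameter grows with $d$, evidence that checking is hard comes from the continuous learning with errors problem~\cite{bruna,gupte}, which \citet{goldwasser} used to hide backdoors in random Fourier features. Our bounds hold at every fixed diameter and need no hardness assumption.

Testing a sample through its low moments is the basis of testable learning~\cite{rubinfeld,gollakota}. Trading samples for time by passing to tensor powers is known from random constraint satisfaction and tensor PCA~\cite{rrs,wein}. Our upper bound combines these ideas. Our lower bound uses the distributions of \citet{dks}, which are Gaussian except in one hidden direction. For such distributions there are lower bounds against statistical queries~\cite{dks}, against low-degree tests~\cite{brennan}, and against a particular sum-of-squares relaxation of slowly growing degree~\cite{dkpp}.

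The closest work in technique is that of \citet{lrs}, who proved lower bounds for arbitrary semidefinite relaxations by approximating matrix functions with low-degree squares. For constant-factor approximation of constraint satisfaction problems, their bounds are quasipolynomial. For linear programs, stronger bounds~\cite{kmr} and average-case bounds~\cite{browncohen} are known. We evaluate a program against a truncated likelihood ratio, which is the pseudocalibration of \citet{barak}. \citet{hopkins} related sum-of-squares algorithms to spectral methods built from low-degree matrix polynomials, and asked whether scalar polynomials suffice. Our argument passes directly from a scalar low-degree estimate to a lower bound of the form $\exp(d^{\Omega(1)})$ for general semidefinite programs. We know of no earlier argument that does so.

\section{Kernels and Certificates}

We work with the Gaussian kernel $k(u)=\exp(-\norm{u}^2/2)$. A \emph{rule} is a finitely supported probability measure $\mu=\sum_i a_i\delta_{\omega_i}$ on $\R^d$. Its features $\sqrt{a_i}\cos(\omega_i^\top x)$ and $\sqrt{a_i}\sin(\omega_i^\top x)$ have, on regions of diameter $M$, the maximum error
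\[
\err_M(\mu)=\sup_{\norm{u}\le M}\Big|\sum_i a_i\cos(\omega_i^\top u)-k(u)\Big|.
\]
By \emph{$D$ random features} we mean the rule with weights $1/D$ and independent frequencies $\omega_i\sim N(0,I_d)$.

\subsection{Polynomially-Exact Rules}

A rule has \emph{degree} $2s$ if it agrees with the standard Gaussian on all polynomials of degree at most $2s$.

\begin{definition}
For $s\ge0$ and $M>0$, let $\cE_s(M)$ be the supremum of $\err_M(\nu)$ over all rules $\nu$ on $\R$ of degree $2s$.
\end{definition}

Projecting onto the direction of $u$ shows that a rule of degree $2s$ in any dimension has error at most $\cE_s(M)$. Theorem~2 of \citet{dao} gives $\cE_s(M)\le 3(eM^2/(2s))^s$ for $s\ge1$.

\subsection{Semidefinite Certificates}

\begin{definition}\label{def:cert}
A \emph{program of size $r$} consists of a measurable map $Z$ from $\R^d$ to the symmetric $r\times r$ matrices and a linear space $\cW$ of such matrices. Write $Z(\mu)=\sum_i a_iZ(\omega_i)$. The program \emph{accepts} $\mu$ if
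\[
Z(\mu)+W\succeq0\qquad\text{for some }W\in\cW .
\]
It is an \emph{$(M,\epsilon)$-certificate} if every rule it accepts has $\err_M(\mu)\le\epsilon$.
\end{definition}

The map $Z$ is arbitrary. It need not be polynomial, bounded or computable. Constant terms can be absorbed into $Z$, and several constraints can be placed in diagonal blocks. The moment conditions of \citet{dao} form a certificate with diagonal $Z$. The definition also covers linear programs and eigenvalue tests on empirical averages.

It covers the sum-of-squares method as well. There one fixes finitely many polynomials $p$ such that each function $z\mapsto\epsilon\pm(\cos tz-e^{-t^2/2})$, $0\le t\le M$, lies above one of them. One accepts if each $v\mapsto\sum_ia_ip(\omega_i^\top v)$ agrees on the unit sphere with a sum of squares of degree $2\ell$. This program has size $d^{O(\ell)}$.

\subsection{A Spectral Certificate}\label{sec:upper}

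Our test checks the moments of a clipped version of $\omega^\top v$, for all unit vectors $v$ at once. It has $\cW=\{0\}$, so it needs only an eigenvalue computation. Appendix~\ref{app:test} gives the construction, and Appendix~\ref{app:proofs} contains the proofs of all theorems.

\begin{theorem}\label{thm:upper}
Let $s\ge1$, $M>0$ and $\epsilon>\cE_s(M)$. There are $c,C>0$, depending only on $s,M,\epsilon$, with the following property. For every integer $1\le\ell\le cd$, there is an $(M,\epsilon)$-certificate of size at most $4d^{\ell+s}$ that accepts $D$ random features with probability at least $1-1/d$ whenever
\[
D\ge C\,\frac{d^s\log d}{\ell^{\,s-1}} .
\]
\end{theorem}

\subsection{A Lower Bound for All Certificates}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $s\ge1$, $M>0$ and $0<\epsilon<\cE_{s-1}(M)$. There is $c>0$, depending only on $s,M,\epsilon$, with the following property. If an $(M,\epsilon)$-certificate of size $r$ accepts $D\ge d$ random features with probability at least $1/2$, then
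\[
\log(2rD)\ \ge\ c\left(\frac{d^s}{D}\right)^{\frac1{2s-1}} .
\]
\end{theorem}

Together, the two theorems locate the threshold in both the error and the number of features.

\begin{corollary}\label{cor:threshold}
Fix $M>0$, $\epsilon>0$, an integer $s\ge1$ and $\alpha\in(s,s+1)$, and let $D=\lceil d^\alpha\rceil$. Let $r(d)$ be the least size of an $(M,\epsilon)$-certificate that accepts $D$ random features with probability at least $1/2$. As $d\to\infty$,
\[
r(d)=O(d^{s+1})\quad\text{if }\epsilon>\cE_s(M),
\qquad
r(d)\ge\exp\Big(\Omega\big(d^{\frac{s+1-\alpha}{2s+1}}\big)\Big)\quad\text{if }\epsilon<\cE_s(M).
\]
\end{corollary}

In this range the true error is $\tilde O(d^{(1-\alpha)/2})$. The certifiable error does not move at all as $\alpha$ goes from one integer to the next. It reaches $\cE_s(M)$ at about $d^s$ features, which is also the order of the lower bound on the size of a rule of degree $2s$.

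\begin{corollary}\label{cor:vanishing}
Let $d\le D\le d^{O(1)}$. Suppose that, as $d\to\infty$, either $M$ is fixed and $\epsilon\to0$, or $\epsilon<1$ is fixed and $M\to\infty$. Then every $(M,\epsilon)$-certificate that accepts $D$ random features with probability at least $1/2$ has size at least $\exp(d^{1/2-o(1)})$.
\end{corollary}

For example, $\tilde O(d)$ random features achieve error $1/\log d$ at diameter one. No certificate of size $\exp(d^{0.49})$ confirms this error for a typical draw, even one with $d^{100}$ features.

\section{Noise and Sums of Squares}\label{sec:sos}

Let $\pi$ be a probability distribution on a finite set $\mathcal X$, with all atoms at least $\pi_0>0$. We consider real matrix-valued functions on $(\mathcal X^D,\pi^{D})$, with norms $\norm{B}_p=(\E\norm{B}_F^p)^{1/p}$. A function has \emph{degree at most $P$} if it is a sum of functions of at most $P$ coordinates each. Let $\mathrm{SOS}_P$ be the convex cone of functions $BB^\top$, where $B$ has degree at most $P$ and any number of columns. The noise operator $T_t$ averages a function over resampling each coordinate independently with probability $1-e^{-t}$.

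\begin{theorem}\label{thm:sos}
For $0<\tau\le1$ there is $C=C(\tau,\pi_0)$ with the following property. For every integer $J\ge\max(1,\log r)$, there are an integer $1\le P\le CJ^2$ and a real number $2<q\le CJ$ such that every function $A$ from $\mathcal X^D$ to the positive semidefinite $r\times r$ matrices of trace at most $1$ satisfies
\[
\norm{T_\tau A-\Sigma}_{q/(q-1)}\le 4\cdot2^{-J/2}\qquad\text{for some }\Sigma\in\mathrm{SOS}_P .
\]
\end{theorem}

The degree does not depend on $D$, and it is polylogarithmic in the inverse error. The latter is essential, because the error will be multiplied by $r$.

An entropy argument shows that, after a little noise, $\sqrt A$ has small \emph{average} degree. By itself this gives only polynomially small error. To improve it, we use an exact decomposition of the noise operator into squares, borrowed from the quantum-jump description of dissipation~\cite{dalibard}. Terms with few jumps have exponentially small weight on high degrees. Terms with many jumps add up to a positive semidefinite function with at most half the original mass. We take a fresh square root of this remainder and repeat.

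Theorem~\ref{thm:lower} then follows in three steps. A certificate yields a positive semidefinite function $A$ of the sample. A low-degree square stays positive when it is paired with a truncated likelihood ratio, so $T_\tau A$ nearly does too. Finally, for a likelihood ratio that hides a large kernel error in one direction, a direct computation shows that the pairing is negative.

\section{Conclusion}

For the Gaussian kernel, small semidefinite programs certify random Fourier features exactly as well as polynomial exactness would suggest. The advantage of random features in high dimension thus comes from an accuracy that is real but that these programs cannot verify.

Two limits remain. The lower bound concerns the programs of Definition~\ref{def:cert}, so it does not cover arbitrary algorithms, or relaxations whose data depend nonlinearly on the rule. Also, for $s\ge2$ and $\cE_s(M)<\epsilon<\cE_{s-1}(M)$, we place $\log r$ below the threshold only between $(d^s/D)^{1/(2s-1)}$ and $(d^s/D)^{1/(s-1)}$, up to logarithmic factors. We expect the larger value to be correct.

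\appendix

\section{Spectral certificate construction}\label{app:test}

Put $\bar\omega=\omega$ if $\norm{\omega}^2\le2d$, and $\bar\omega=0$ otherwise. The matrices $\Pi_1=\bar\omega\bar\omega^\top/(2d)$ and $\Pi_0=I-\Pi_1$ are positive semidefinite. Define the scalar $Y_0(\omega)=\1[\norm{\omega}^2>2d]$ and, for $1\le m\le s$,
\[
Y_m(\omega)=(2d)^m\binom{\ell+m}{m}^{-1}\sum_{b\in\{0,1\}^{\ell+m},\ |b|\ge m}\Pi_{b_1}\otimes\cdots\otimes\Pi_{b_{\ell+m}} .
\]
The sum over all $b$ is the identity. So for $\ell\le d$ we have $0\preceq Y_m\preceq LI$, where $L=s!\,(2d/\ell)^s$. Let $\bar Y_m$ be the mean of $Y_m$ under $N(0,I_d)$. For a tolerance $0<\eta\le1$, the program accepts $\mu$ if
\begin{equation}\label{eq:test}
-\eta(I+\bar Y_m)\preceq Y_m(\mu)-\bar Y_m\preceq\eta(I+\bar Y_m),\qquad m=0,\dots,s .
\end{equation}
For $d\ge2$, its size is at most $4d^{\ell+s}$.

Let $\Theta$ be a random variable with $\Prob(\Theta>w)=(1-w/(2d))^\ell$ for $0\le w\le2d$. The binomial tail formula $\Prob(\mathrm{Bin}(n,x)\ge m)=m\binom nm\int_0^xy^{m-1}(1-y)^{n-m}dy$ shows that, for a unit vector $v$ and $\psi=v^{\otimes(\ell+m)}$,
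\begin{equation}\label{eq:clip}
\psi^\top Y_m(\omega)\psi=\int_0^{(\bar\omega^\top v)^2}mw^{m-1}\Big(1-\frac w{2d}\Big)^\ell dw=\E_\Theta\min\big((\bar\omega^\top v)^2,\Theta\big)^m .
\end{equation}

\section{Hidden direction construction}\label{app:hidden}

In this section $z\sim N(0,1)$.

\begin{lemma}\label{lem:interior}
Let $\phi=(\phi_1,\dots,\phi_n)$ be continuous and Gaussian-integrable, with $1,\phi_1,\dots,\phi_n$ linearly independent. Then $\E\phi(z)$ lies in the interior of the convex hull of $\phi(\R)$.
\end{lemma}
\begin{proof}
Otherwise $\lambda^\top(\phi-\E\phi)\ge0$ everywhere for some $\lambda\ne0$. This continuous function has mean zero, so it vanishes, contradicting independence.
\end{proof}

\begin{lemma}\label{lem:density}
Let $0<\epsilon<\cE_{s-1}(M)$. There are a function $f(z)=\pm(\cos tz-e^{-t^2/2})$ with $0<t\le M$ and a bounded even function $h\ge0$ such that
\[
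\E[h(z)z^m]=\E z^m\quad(0\le m\le2s-1),\qquad \E[h(z)f(z)]>\epsilon .
\]
\end{lemma}
\begin{proof}
Choose a rule $\nu$ of degree $2s-2$ and an $f$ of this form with $\int f\,d\nu>\epsilon$. Let $\phi=(z^2,\dots,z^{2s-2},f)$, and let $\mathcal C$ be the convex hull of $\phi(\R)$. The vectors $\E[h\phi]$, over bounded even $h\ge0$ of mean one, form a convex set whose closure contains $\mathcal C$. That set therefore contains the interior of $\mathcal C$. By Lemma~\ref{lem:interior}, it contains $(1-\gamma)\int\phi\,d\nu+\gamma\E\phi$ for every $\gamma\in(0,1)$. Take $\gamma$ small. The odd moments vanish because $h$ is even.
\end{proof}

To apply Theorem~\ref{thm:sos}, we express this change of measure as a choice from a finite pool. Fix $H\ge2$ with $h\le H$. The function $h'=(H-h)/(H-1)$ is nonnegative and satisfies the same moment identities as $h$. For an integer $K\ge2$, define a distribution on $\mathcal X=\{1,\dots,K\}$ by
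\[
\pi(i)=H^{-1}(1-H^{-1})^{i-1}\quad(i<K),\qquad \pi(K)=(1-H^{-1})^{K-1}.
\]
Fix $K$ large and $\tau\in(0,1]$ small, so that with $\theta=e^{-\tau}$,
\[
\zeta:=\theta\,(1-\pi(K))\,\E[hf]-\epsilon>0 .
\]
All these choices depend only on $s,M,\epsilon$.

Let $x=(\omega^1,\dots,\omega^K,\xi)$ consist of a \emph{pool} of independent $N(0,I_d)$ vectors and an independent index $\xi\sim\pi$. The selected frequency $\omega=\omega^\xi$ is again $N(0,I_d)$. For a unit vector $v$, define the bounded function $g_v\ge-1$ by
\[
1+g_v(x)=\prod_{i<\xi}h'(v^\top\omega^i)\cdot
\begin{cases}h(v^\top\omega^\xi),&\xi<K,\\ 1,&\xi=K.\end{cases}
\]
Given the pool, $\pi(\xi)(1+g_v)$ is the law of the following rejection sampler. It examines $i=1,\dots,K-1$ in order, stops at $i$ with probability $h(v^\top\omega^i)/H$, and returns $K$ if it never stops. Using this and $\E f=0$, we get
\begin{equation}\label{eq:plant}
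\E_\xi\, g_v=0\ \text{ for every pool},\qquad \E\big[(1+\theta g_v(x))(\epsilon-f(v^\top\omega))\big]=-\zeta .
\end{equation}

The Hermite expansions of $h-1$ and $h'-1$ start in degree at least $2s$. So for fixed $\xi$, the same holds for $g_v$ as a function of $(v^\top\omega^i)_{i\le K}$. Under correlation $v^\top v'$, Hermite components of different degrees are orthogonal, and a component of degree $n$ has correlation $(v^\top v')^n$ with its copy. Hence $|\langle g_v,g_{v'}\rangle|\le C(v^\top v')^{2s}$, where the inner product is taken in $L^2(x)$.

Now let $v,v'$ be independent and uniform on $\mathcal V=\{\pm d^{-1/2}\}^d$. Since $\E(v^\top v')^{2n}\le(2n/d)^n$, there is $C=C(s,M,\epsilon)$ such that
\begin{equation}\label{eq:overlap}
\E_{v,v'}|\langle g_v,g_{v'}\rangle|^n\le\left(\frac{Cn^s}{d^s}\right)^n\qquad\text{for all integers }n\ge1 .
\end{equation}

\section{Proofs}\label{app:proofs}

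We use two published inequalities.

\begin{lemma}[Matrix Bernstein, from {\cite[Theorem 1.4]{tropp}}]\label{lem:bernstein}
Let $X_1,\dots,X_D$ be independent copies of a random $n\times n$ matrix $X$ with $0\preceq X\preceq LI$ and $\E X\preceq I$. For $0<\eta\le1$,
\[
\Prob\Big(\big\lVert\tfrac1D\textstyle\sum_iX_i-\E X\big\rVert_{\mathrm{op}}>\eta\Big)\le2n\exp\big(-D\eta^2/(3L)\big).
\]
\end{lemma}

\begin{lemma}[Hypercontractivity {\cite[Theorem 10.21]{odonnell}}]\label{lem:hyper}
In the setting of Section~\ref{sec:sos}, if $B$ has degree at most $n$ and $p>2$, then
$\norm{B}_p\le\big(\sqrt{p-1}\;\pi_0^{1/p-1/2}\big)^n\norm{B}_2$.
\end{lemma}

The matrix case of Lemma~\ref{lem:hyper} follows from the scalar case, because $\norm{B}_p^2\le\sum_{a,b}\norm{B_{ab}}_p^2$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We use the program \eqref{eq:test}. We first show that it is a certificate when $\eta$ and $\ell/d$ are small enough.

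Let $\mu$ be accepted, let $v$ be a unit vector, and let $0\le t\le M$. Draw $\omega\sim\mu$ and $\Theta$ independently, and put $U=\min((\bar\omega^\top v)^2,\Theta)$. If $\omega$ were Gaussian, the $m$th moment of $U$ would be within $O_s(\ell/d)$ of $(2m-1)!!$. This is because $\Prob(\Theta\le w)\le\ell w/(2d)$ and $\bar Y_0\le e^{-\Omega(d)}$. So \eqref{eq:test} and \eqref{eq:clip} give
\begin{equation}\label{eq:moments}
|\E U^m-(2m-1)!!|=O_s(\eta+\ell/d),\qquad 1\le m\le s .
\end{equation}
With $w=\sqrt{d/\ell}$, Markov's inequality now gives
\begin{equation}\label{eq:unclip}
\Prob\big(U\ne(\omega^\top v)^2\big)\le Y_0(\mu)+\Prob(\Theta\le w)+\Prob(U>w)=O_s\big(\eta+\sqrt{\ell/d}\big).
\end{equation}

Fix $\gamma\in(0,1)$ with $\cE_s(M)+5\gamma\le\epsilon$. Let $\nu$ be the law of $\sqrt U$ times an independent random sign. Apply Lemma~\ref{lem:interior} to $(z^2,\dots,z^{2s})$. Once the bound in \eqref{eq:moments} is small enough in terms of $s$ and $\gamma$, there is a symmetric rule $\nu'$ such that $(1-\gamma)\nu+\gamma\nu'$ has Gaussian moments up to degree $2s$.

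This mixture has compact support. By Carath\'eodory's theorem, some rule has the same first $2s$ moments and the same mean of $\cos tz$. Hence
\[
|\E\cos(t\sqrt U)-e^{-t^2/2}|\le\cE_s(M)+4\gamma .
\]
By \eqref{eq:unclip}, replacing $\sqrt U$ by $\omega^\top v$ changes the left side by at most $\gamma$ when $\eta$ and $\ell/d$ are small. Thus $\err_M(\mu)\le\epsilon$.

For acceptance, apply Lemma~\ref{lem:bernstein} to $X=(I+\bar Y_m)^{-1/2}Y_m(\omega)(I+\bar Y_m)^{-1/2}$ for each $m$. The test fails with probability at most $2(s+1)d^{\ell+s}\exp(-D\eta^2/(3L))$. Since $L=s!(2d/\ell)^s$, this is at most $1/d$ for the stated $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sos}}

Let $E_j$ average over coordinate $j$, and let $Q_j=I-E_j$, so that $T_t=\prod_j(E_j+e^{-t}Q_j)$. The operators $\prod_{j\in S}Q_j\prod_{j\notin S}E_j$ are mutually orthogonal projections that sum to the identity. Write $B^{=n}$ for the sum of the projections of $B$ with $|S|=n$. Define the energy
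\[
\mathcal D(B)=\sum_nn\norm{B^{=n}}_2^2=\frac12\sum_j\E\norm{B(\xi)-B(\xi^{(j)})}_F^2 ,
\]
where $\xi^{(j)}$ is $\xi$ with coordinate $j$ resampled. The first lemma is the usual entropy dissipation argument, with the Stroock--Varopoulos inequality in matrix form.

\begin{lemma}\label{lem:entropy}
Let $R\succeq0$ be an $r\times r$ matrix function with $\tr R\le1$ and $m=\E\tr R>0$. For every $\delta>0$ there is $t\in(0,\delta)$ with
\[
\mathcal D\big(\sqrt{T_tR}\big)\le\frac{m\log(r/m)}{4\delta}.
\]
\end{lemma}
\begin{proof}
Let $R_t=T_tR$ and $\Phi(t)=\E\tr(R_t\log R_t)$. The eigenvalues of $R_t$ lie in $[0,1]$ and have average $m/r$. So $m\log(m/r)\le\Phi(t)\le0$ by Jensen's inequality.

For $t>0$, every value of $R_t$ has the same range as $\E R$, and we take logarithms on that range. Since $\frac{d}{dt}R_t=-\sum_jQ_jR_t$,
\[
-\Phi'(t)=\frac12\sum_j\E\tr\Big[\big(R_t(\xi)-R_t(\xi^{(j)})\big)\big(\log R_t(\xi)-\log R_t(\xi^{(j)})\big)\Big].
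\]
If positive definite matrices $X,Y$ have orthonormal eigenpairs $(a_i,e_i)$ and $(b_l,e'_l)$, then
\begin{align*}
\tr[(X-Y)(\log X-\log Y)]&=\sum_{i,l}(e_i^\top e'_l)^2(a_i-b_l)(\log a_i-\log b_l)\\
&\ge4\sum_{i,l}(e_i^\top e'_l)^2\big(\sqrt{a_i}-\sqrt{b_l}\big)^2=4\norm{\sqrt X-\sqrt Y}_F^2 .
\end{align*}
The scalar inequality used here is Cauchy--Schwarz applied to $\int_b^ax^{-1/2}dx$. Thus $-\Phi'(t)\ge4\mathcal D(\sqrt{R_t})$. The mean value theorem on $[0,\delta]$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:jumps}
For $\delta>0$ there is a finite family of linear operators $V_\alpha$ on scalar functions, each with an integer label $|\alpha|\ge0$, such that no $V_\alpha$ increases degree. Applied entrywise to any matrix function $B$, they satisfy
\begin{align}
T_\delta(BB^\top)&=\sum_\alpha(V_\alpha B)(V_\alpha B)^\top,\label{eq:kraus}\\
\sum_{|\alpha|=i}\norm{V_\alpha B}_2^2&=\sum_n\Prob\big(\mathrm{Bin}(n,1-e^{-2\delta})=i\big)\,\norm{B^{=n}}_2^2 .\label{eq:count}
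\end{align}
In particular, $T_\delta$ maps $\mathrm{SOS}_P$ into itself.
\end{lemma}
\begin{proof}
First take one coordinate, and put $\beta=e^{-\delta}$. Define
\[
V_0=E+\beta Q,\qquad V_*=\sqrt{\beta(1-\beta)}\,Q,\qquad V_{(a)}\phi=\sqrt{(1-\beta)\pi(a)}\,(Q\phi)(a)\quad(a\in\mathcal X),
\]
where $V_{(a)}\phi$ is a constant function. Expanding both sides verifies that
\[
\beta\phi\psi+(1-\beta)E(\phi\psi)=(V_0\phi)(V_0\psi)+\beta(1-\beta)(Q\phi)(Q\psi)+(1-\beta)E[(Q\phi)(Q\psi)] .
\]
This says that $T_\delta(\phi\psi)=\sum_\alpha(V_\alpha\phi)(V_\alpha\psi)$. We also have
\[
V_0^*V_0=E+\beta^2Q,\qquad\sum_{\alpha\ne0}V_\alpha^*V_\alpha=(1-\beta^2)Q .
\]

For $D$ coordinates, let $V_\alpha=V_{\alpha_1}\otimes\cdots\otimes V_{\alpha_D}$, and let $|\alpha|$ count the \emph{jumps}, meaning the indices $j$ with $\alpha_j\ne0$. The bilinear identity holds for product functions and hence for all functions, which gives \eqref{eq:kraus}. Each factor sends constants to constants, so degree does not increase. Finally,
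\[
\sum_\alpha y^{|\alpha|}V_\alpha^*V_\alpha=\prod_j\big(E_j+(\beta^2+(1-\beta^2)y)Q_j\big).
\]
This operator multiplies $B^{=n}$ by $(\beta^2+(1-\beta^2)y)^n$. Comparing coefficients of $y^i$ gives \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Set
\[
\delta=\frac{\tau}{2J},\qquad p=2+\frac{\delta}{4+2\log(1/\pi_0)},\qquad q=\frac p{p-2}.
\]
Then $2<q\le CJ$ and $q/(q-1)=p/2\le2$. The factor in Lemma~\ref{lem:hyper} is at most $e^{\delta n/8}$. Choose an integer $1\le P\le CJ^2$ with
\begin{equation}\label{eq:P}
2^J\sum_{n>P}e^{-\delta n/8}\le\frac{2^{-J}}{J}.
\end{equation}

\emph{One round.} Let $R\succeq0$ with $\tr R\le1$, and put $m=\E\tr R$. We claim that $T_{2\delta}R=\Sigma+\Delta+R'$, where
\[
\Sigma\in\mathrm{SOS}_P,\qquad\norm{\Delta}_{p/2}\le\frac{3\cdot2^{-J}}J,\qquad0\preceq R'\preceq T_{2\delta}R,\qquad\E\tr R'\le\max(m/2,\,2^{-J}).
\]
If $m\le2^{-J}$, take $R'=T_{2\delta}R$. Otherwise $\log(r/m)\le2J$, so Lemma~\ref{lem:entropy} gives $t<\delta$ such that $B=\sqrt{T_tR}$ has $\mathcal D(B)\le mJ/(2\delta)$.

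Let $G$ consist of the blocks $V_\alpha B$ with $|\alpha|\le2J$, placed side by side. By \eqref{eq:kraus},
\[
T_{t+\delta}R=GG^\top+R'',\qquad R''=\sum_{|\alpha|>2J}(V_\alpha B)(V_\alpha B)^\top\succeq0 .
\]
In particular, $\norm{G}_F\le1$ pointwise. By \eqref{eq:count} and Markov's inequality,
\[
\E\tr R''\le\frac{2\delta\,\mathcal D(B)}{2J}\le\frac m2 .
\]

Write $G=\sum_nG_n$, where $G_n$ is built from $B^{=n}$ in the same way. Then $G_n$ has degree at most $n$. Let $N\sim\mathrm{Bin}(n,1-e^{-2\delta})$, and note that $1-e^{-2\delta}\ge\delta$. By \eqref{eq:count},
\[
\norm{G_n}_2^2\le\Prob(N\le2J)\le4^J\,\E2^{-N}\le4^Je^{-\delta n/2}.
\]
Lemma~\ref{lem:hyper} gives $\norm{G_n}_p\le2^Je^{-\delta n/8}$. So $G'=\sum_{n\le P}G_n$ satisfies $\norm{G-G'}_p\le2^{-J}/J$ by \eqref{eq:P}. Therefore
\[
\norm{GG^\top-G'G'^\top}_{p/2}\le2\norm{G-G'}_p+\norm{G-G'}_p^2\le3\cdot2^{-J}/J .
\]
Apply $T_{\delta-t}$ to the three functions $G'G'^\top$, $GG^\top-G'G'^\top$ and $R''$. This operator preserves $\mathrm{SOS}_P$, positivity and means, and it contracts $\norm{\cdot}_{p/2}$. The claim follows.

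\emph{Iteration.} Start with $R=A$ and run $J$ rounds, each on the remainder $R'$ of the previous one. The bound $\tr R'\le1$ persists. In each round, also apply $T_{2\delta}$ to the pieces $\Sigma$ and $\Delta$ already produced.

The total noise is $2J\delta=\tau$. The errors $\Delta$ have total norm at most $3\cdot2^{-J}$. The last remainder has $\norm{R'}_F\le\tr R'\le1$ and $\E\tr R'\le2^{-J}$, so $\norm{R'}_{p/2}\le\norm{R'}_2\le2^{-J/2}$. The sum of the pieces $\Sigma$ is the required approximation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the objects of Appendix~\ref{app:hidden}. Constants $C$ depend only on $s,M,\epsilon$ and may change from line to line. Let $\cG$ be the event that the $D$ random features $\omega_1,\dots,\omega_D$ are accepted. It is invariant under permutations of the sample, and $\Prob(\cG)\ge1/2$. Note that $-2\le\epsilon-f\le4$.

The next lemma adapts the standard factorization of semidefinite lifts~\cite{gouveia} and its rescaling~\cite{briet}.

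\begin{lemma}\label{lem:factor}
There are $r\times r$ matrices $\rho_v\succeq0$ and measurable functions $y_v:\R^d\to[-4D,4]$ for $v\in\mathcal V$, and a measurable matrix function $A(\omega_1,\dots,\omega_D)\succeq0$, such that
\begin{equation}\label{eq:factor}
\tr(\rho_vA)=\1_{\cG}\cdot\frac1D\sum_{j=1}^Dy_v(\omega_j).
\end{equation}
Moreover, $\tr\rho_v\le r$, $\tr A\le4$, $y_v(\omega)\le\epsilon-f(v^\top\omega)$, and $\E|y_v(\omega_1)|\le28$.
\end{lemma}
\begin{proof}
Call $Z(\mu)+W$ a \emph{witness} if $\mu$ is a rule, $W\in\cW$, and the matrix is positive semidefinite. Let $\mathcal O$ be the union of the supports of all accepted rules. Let $\mathcal U$ be the span of the ranges of all witnesses, and let $\mathcal F$ be the cone of positive semidefinite matrices with range in $\mathcal U$. Averaging finitely many witnesses gives a witness $X_0$ with range exactly $\mathcal U$.

Let $\mathcal N$ be the convex cone of matrices of the form
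\begin{equation}\label{eq:rep}
N=Z(\mu)+W-X,
\end{equation}
where $W\in\cW$, $X\in\mathcal F$, and $\mu$ is a finitely supported nonnegative measure on $\mathcal O$ of any mass. This cone is a linear space. Indeed, for $\omega\in\mathcal O$, solving a witness identity for $-Z(\omega)$ shows that $-Z(\omega)\in\mathcal N$. For $X\in\mathcal F$ and large $a$, we have $X=aX_0-(aX_0-X)\in\mathcal N$.

Fix $v$. Give the representation \eqref{eq:rep} the cost $\int(\epsilon-f(v^\top\omega))\,d\mu$, and let $p_v(N)$ be the infimum of the cost. Every representation of $0$ has nonnegative cost, since its measure is zero or a multiple of an accepted rule. Adding a fixed representation of $-N$ therefore shows that $p_v(N)>-\infty$. So $p_v$ is a finite sublinear function on $\mathcal N$.

By the Hahn--Banach theorem, there is a linear $\lambda_v\le p_v$ on $\mathcal N$. Extend it linearly to all symmetric matrices. It vanishes on $\cW$, is nonnegative on $\mathcal F$, and satisfies $\lambda_v(Z(\omega))\le\epsilon-f(v^\top\omega)$ on $\mathcal O$. On $\mathcal F$ it has the form $X\mapsto\tr(\rho_vX)$ with $\rho_v\succeq0$.

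On $\cG$, let $A$ be the witness for the sample of least Frobenius norm. Off $\cG$, let $A=0$. This is a semialgebraic function of $\frac1D\sum_jZ(\omega_j)$, so it is measurable. Put
\[
y_v(\omega)=\max\big\{-4D,\ \min\{\lambda_v(Z(\omega)),\ \epsilon-f(v^\top\omega)\}\big\}.
\]
On $\cG$, the numbers $\lambda_v(Z(\omega_j))$ are at most $4$ and have average $\tr(\rho_vA)\ge0$. So each is at least $-4D$ and equals $y_v(\omega_j)$. This proves \eqref{eq:factor}.

To normalize, let $\bar\rho$ maximize the determinant over the convex hull of the $\rho_v$, with determinants and inverses taken on the span of their ranges. First-order optimality gives $\tr(\bar\rho^{-1}\rho_v)\le r$, and \eqref{eq:factor} gives $\tr(\bar\rho A)\le4$. Replace $\rho_v$ by $\bar\rho^{-1/2}\rho_v\bar\rho^{-1/2}$ and $A$ by $\bar\rho^{1/2}A\bar\rho^{1/2}$.

Finally, the variables $4-y_v(\omega_j)$ are independent and lie in $[0,8D]$. If their sum has mean $m$, then its variance is at most $8Dm$. The sum is at most $4D$ on $\cG$. So if $m>4D$, Chebyshev's inequality gives $(m-4D)^2\le16Dm$. Hence $m\le24D$ and $\E|y_v|\le28$.
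\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $d\le D$, we may assume that $D$ exceeds a large constant, by decreasing $c$. Choose an integer $J\le C\log(2rD)$ with $J\ge\log(4rD)$ and $32r\,2^{-J/2}\le\zeta/8$. Set
\[
\kappa=\frac{D\,J^{2s-1}}{d^s}.
\]
It suffices to derive a contradiction when $\kappa$ is below a small constant.

Generate $\omega_1,\dots,\omega_D$ from independent copies $x_1,\dots,x_D$ of $x$. Given the pools, the indices $\xi=(\xi_1,\dots,\xi_D)$ have law $\pi^D$. The operator $T_\tau$ will act on these indices only. Take $P$ and $q$ from Theorem~\ref{thm:sos}, and define
\[
g_{v,S}=\prod_{j\in S}g_v(x_j),\qquad F_n=\E_v\sum_{|S|=n}g_{v,S}\,\rho_v,\qquad F=\sum_{n\le2P}F_n .
\]
We estimate $\Gamma=\E\tr(F\,T_\tau A)$ in two ways.

\emph{Lower bound on $\Gamma$.} Fix the pools. By \eqref{eq:plant}, $g_{v,S}$ is orthogonal to every function of $\xi$ of degree less than $|S|$. Each $\Sigma\in\mathrm{SOS}_P$ has degree at most $2P$, so
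\[
\E_\xi\tr(F\Sigma)=\E_v\E_\xi\Big[\prod_{j=1}^D(1+g_v(x_j))\,\tr(\rho_v\Sigma)\Big]\ge0 .
\]
Theorem~\ref{thm:sos}, applied to $A/4$, and H\"older's inequality now give
\[
\E_\xi\tr(F\,T_\tau A)\ge-16\cdot2^{-J/2}\norm{F}_{L^q(\xi)} .
\]
By Lemma~\ref{lem:hyper}, $\norm{F}_{L^q(\xi)}\le\sum_{n\le2P}(q/\pi_0)^{n/2}\norm{F_n}_{L^2(\xi)}$.

We now average over the pools. We have $\norm{F_0}_F\le r$. For $n\ge1$, orthogonality and \eqref{eq:overlap} give
\[
\E\norm{F_n}_F^2=\binom Dn\E_{v,v'}\big[\langle g_v,g_{v'}\rangle^n\tr(\rho_v\rho_{v'})\big]\le r^2\left(\frac{CDn^{s-1}}{d^s}\right)^n .
\]
For $n\le2P$ we have $qn^{s-1}\le CJ^{2s-1}$. So the mean of $\norm{F}_{L^q(\xi)}$ is at most $r\sum_{n\ge0}(C\kappa)^{n/2}\le2r$, and
\begin{equation}\label{eq:low}
\Gamma\ge-32r\,2^{-J/2}\ge-\zeta/8 .
\end{equation}

\emph{Upper bound on $\Gamma$.} The operator $T_\tau$ is self-adjoint, and $T_\tau g_{v,S}=\theta^{|S|}g_{v,S}$. By \eqref{eq:factor} and symmetry among the $D$ samples,
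\[
\Gamma=\sum_{|S|\le2P}\theta^{|S|}\,\E_v\E\big[g_{v,S}\,\1_{\cG}\,y_v(\omega_1)\big].
\]
We group the terms by $n=|S\setminus\{1\}|$.

For $n=0$, put $w(x_1)=\Prob(\cG\mid x_1)$. The functions $w(x_j)-\Prob(\cG)$ are $D$ mutually orthogonal projections of $\1_{\cG}$, so $\mathrm{Var}(w)\le1/D$. Both $w$ and $1+\theta g_v$ are nonnegative. By \eqref{eq:plant}, these terms contribute
\[
\E_v\E\big[(1+\theta g_v)\,w\,y_v\big]\le\E_v\E\big[(1+\theta g_v)\,w\,(\epsilon-f(v^\top\omega_1))\big]\le-\frac\zeta2+\frac C{\sqrt D}.
\]

For $1\le n\le2P$, let $L_v$ be the sum of $g_{v,S}$ over the $n$-element subsets $S$ of $\{2,\dots,D\}$. Put $e_n(v,x_1)=\E[L_v\1_{\cG}\mid x_1]$. Since $g_v$ is bounded, these terms contribute at most $C\,\E_v\E|e_ny_v|$.

Let $m=2\lceil J/n\rceil$. For fixed $x_1$, Cauchy--Schwarz in the $m$th tensor power of $L^2(x_2,\dots,x_D)$ gives
\[
\E_v\,e_n^m=\big\langle\E_vL_v^{\otimes m},\,\1_{\cG}^{\otimes m}\big\rangle\le\big(\E_{v,v'}\langle L_v,L_{v'}\rangle^m\big)^{1/2}.
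\]
Here $\langle L_v,L_{v'}\rangle=\binom{D-1}n\langle g_v,g_{v'}\rangle^n$. Also $nm\le2(J+n)$ and $n\le CJ^2$, so $(nm)^s/n\le CJ^{2s-1}$. By \eqref{eq:overlap}, with norms now taken over $(v,x_1)$,
\[
\norm{e_n}_m\le\left(\frac{CD(nm)^s}{n\,d^s}\right)^{n/2}\le(C\kappa)^{n/2}.
\]
By Lemma~\ref{lem:factor} and $J\ge\log(4D)$,
\[
\norm{y_v}_{m/(m-1)}\le\norm{y_v}_1^{1-1/m}\norm{y_v}_\infty^{1/m}\le28\,(4D)^{n/(2J)}\le28\,e^{n/2}.
\]
Applying H\"older's inequality and summing over $n$, we obtain
\[
\Gamma\le-\frac\zeta2+\frac C{\sqrt D}+C\sum_{n\ge1}(C\kappa)^{n/2}\le-\frac\zeta4
\]
for large $D$ and small $\kappa$. This contradicts \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For the first claim, use Theorem~\ref{thm:upper} with $\ell=1$. For the second, use Theorem~\ref{thm:lower} with $s+1$ in place of $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vanishing}]
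Fix $s\ge1$. The $s$-point Gauss--Hermite rule has degree $2s-2$. Its cosine sum is an entire almost periodic function of $t$, with upper limit $1$ as $t\to\infty$, whereas $e^{-t^2/2}\to0$. The two functions therefore agree on no interval. Hence $\cE_{s-1}(M)>0$ for every $M>0$, and $\sup_M\cE_{s-1}(M)\ge1$.

In either case of the corollary, it follows that for large $d$ the program is an $(M',\epsilon')$-certificate for some fixed $M'$ and fixed $0<\epsilon'<\cE_{s-1}(M')$. If $D\le d^a$ and $s>a$, Theorem~\ref{thm:lower} gives $\log r=\Omega(d^{(s-a)/(2s-1)})$. The exponent tends to $1/2$ as $s\to\infty$.
\end{proof}

\end{document}
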